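\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cU}{{\cal U}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\title{Spanning hierarchical models by few decomposable submodels, and
Wang's arboricity conjecture for large $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Endo and Takemura accelerate iterative proportional scaling (IPS) by
cycling through decomposable submodels which together contain all
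generators of a hierarchical model. We study how short such a cycle can
be. For the model of all $k$-factor interactions among $n$ variables,
$2\le k<n$, we prove that the minimum number of submodels is exactly
$\lceil\binom nk/(n-k+1)\rceil$ if $n\ge 3k^3$, and for every $k$ once
$n$ exceeds an absolute constant. The construction proves Wang's
conjecture on the arboricity of complete uniform hypergraphs for all but
finitely many pairs $(n,k)$. For arbitrary models with $m$ generators the
minimum is $(2+o(1))m/n$, provided that $mn^{3/2}2^{-n}\to\infty$. Its
largest value over all models is asymptotic to
$\sqrt{8/\pi}\,2^nn^{-3/2}$. For generic small perturbations of the
uniform table, the minimum is also the exact number of scaling steps
needed to reach the maximum likelihood estimate (MLE) to first order from
the uniform initial value.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
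acyclic hypergraph, arboricity, decomposable model,
iterative proportional fitting, matroid partition.

\section{Introduction}
\label{sec:intro}

Since the work of Deming and Stephan \cite{ds}, IPS has been a standard
method for fitting hierarchical models to contingency tables. Csisz\'ar
\cite{cs} explained its convergence by $I$-projections. Jirou\v{s}ek and
P\v{r}eu\v{c}il \cite{jp} and Badsberg and Malvestuto \cite{bm} lowered
the cost of a step by tree-computation. Endo and Takemura \cite{et}
lowered the number of steps, by scaling along a whole decomposable
submodel at a time. Their submodels have to span the model, that is, to
contain all of its generators between them. Two submodels span the
$J$-way cycle model, and for $J=7,8$ they report $3$ steps against $J+1$
for conventional IPS. Both counts are one more than the length of a cycle
of the algorithm. For other models they advise using few large submodels,
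and leave open how few are possible.

In this paper we study the least number $u(\cC)$ of decomposable
submodels which span a model with generating class $\cC$. Near the
uniform table this number marks the limit of their approach: no choice of
submodels or of the amounts of scaling can do with fewer steps
(Proposition \ref{prop:steps}). Our main result, Theorem \ref{thm:main},
concerns the class $X_k$ of all $k$-subsets of $n$ variables, $2\le k<n$.
It shows that
\begin{equation}
\label{eq:wang}
u(X_k)=\left\lceil \frac{1}{n-k+1}\binom nk\right\rceil
\end{equation}
if $n\ge 3k^3$, and for all $k$ if $n\ge10^{26}$. No divisibility
condition is needed. Theorem \ref{thm:general} determines $u(\cC)$
asymptotically for all models whose number of generators is of larger
order than $2^nn^{-3/2}$, and hence gives the asymptotic worst case.

Our construction partitions $X_k$ into decomposable classes. In database
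theory these are called $\alpha$-acyclic hypergraphs \cite{bfmy}, and the
least number of parts is called the ($\alpha$-)arboricity. Wang
\cite{wang} conjectured that it always equals the right-hand side of
(\ref{eq:wang}). Beyond the cases $k\in\{1,2,n-2,n-1,n\}$, Bermond, Chee,
Cohen and Zhang \cite{bccz} settled $k=3$. Chee, Ji, Lim and Tung
\cite{cjlt} settled $k=n-3$, and proved an asymptotic version for
$n-k=O(\log^{1-\delta}n)$, $\delta>0$.

Some further cases follow from work on other problems. The paths of
M\"utze, Standke and Wiechert \cite{msw} give the case $n=2k$. For fixed
$k$ and $n\ge n_0(k)$, the recent decompositions into tight Hamilton
cycles \cite{hhd,hop,awd} give the case where $n-k+1$ divides $\binom nk$,
on deleting a vertex. For fixed $l=n-k$ and $n\ge n_0(l)$, the universal
cycles of Glock, Joos, K\"uhn and Osthus \cite{gjko} give the case where
$n$ divides $\binom nl$, on cutting the cycle and taking complements. We
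use none of these results, and our threshold $10^{26}$ does not depend on
$k$. The idea is to fix a small part of each submodel in advance, so that
its admissible completions form a matroid. A random walk on $X_k$ then
shows that the freedom left in the matroids outweighs the irregularity of
the fixed parts.

Section \ref{sec:preliminaries} sets up notation and lists the tools which
we quote. Section \ref{sec:main} gives the lower bounds and proves
(\ref{eq:wang}) in the stated ranges. General hierarchical models are
treated in Section \ref{sec:general}, and Section \ref{sec:discussions}
describes what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

Our terminology is that of \cite{et} and \cite{lau}, except that $n$ is
the number of variables. Let $\Delta$ be the set of variables, each with
at least two levels, and let $X_k$ be the family of $k$-subsets of
$\Delta$. We abbreviate $A\cup\{x\}$ and $A\setminus\{x\}$ to $A+x$ and
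$A-x$. The symbol $\avg$ denotes an unweighted average, and logarithms
are natural.

A {\em generating class} $\cC$ is an antichain of nonempty subsets of
$\Delta$, called {\em generators}. The model $M(\cC)$ consists of the
distributions $p(i)=\prod_{C\in\cC}\psi_C(i_C)$. A class $\cD$ is
{\em decomposable} if it has a {\em perfect sequence}, which is an
ordering $D_1,\dots,D_v$ such that each {\em separator}
\[
S_j=D_j\cap(D_1\cup\dots\cup D_{j-1}),\qquad 2\le j\le v,
\]
lies in one of $D_1,\dots,D_{j-1}$. Any generator can then be taken as
$D_1$, by rooting a junction tree at it. We call $\cD$ a {\em submodel}
of $\cC$ if each of its members lies in a member of $\cC$. Decomposable
submodels $\cD_1,\dots,\cD_u$ {\em span} $\cC$ if
$\cC\subseteq\cD_1\cup\dots\cup\cD_u$, and $u(\cC)$ is the least possible
$u$. In \cite{et} the separators are required to be nonempty. Our lower
bounds do not need this and our spanning families can be chosen to
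satisfy it, so the results on $u(\cC)$ hold under either convention.

Let $r$ be the empirical distribution and $p_\cC$ the MLE. Algorithm 1 of
\cite{et} starts from the uniform distribution $p^{(0)}$ and cycles
through a spanning family. Its step along $\cD$ is
\begin{equation}
\label{eq:step}
q(i)\ \longmapsto\ q(i)\prod_{j=1}^v\frac{r(i_{D_j})}{q(i_{D_j})}
\prod_{j=2}^v\frac{q(i_{S_j})}{r(i_{S_j})},
\end{equation}
followed by normalization. Conventional IPS is the case $v=1$. More
generally, a {\em scaling along $\cD$} will mean multiplication by any
positive function $\prod_{D\in\cD}\psi_D(i_D)$. For positive tables this
covers Algorithms 2 and 3 of \cite{et}, as well as exact fitting of the
marginals in $\cD$.

Besides Hall's marriage theorem we use four standard results.

\medskip\noindent
{\bf Matroid partition} \cite{ef}. Let $\rho_1,\dots,\rho_N$ be the rank
functions of matroids on a finite set $X$. If
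$\sum_i\rho_i(\cF)\ge|\cF|$ for all $\cF\subseteq X$, then $X$ can be
partitioned into $N$ sets, the $i$-th being independent in the $i$-th
matroid.

\medskip\noindent
{\bf Chernoff bound} \cite[Theorem 1.1]{dp}. If $Y$ is a sum of
independent random variables with values in $[0,b]$, and
$0<\delta\le1$, then
$\Pr(|Y-EY|>\delta EY)\le2\exp(-\delta^2EY/(3b))$.

\medskip\noindent
{\bf Local lemma} \cite[Chapter 5]{as}. Consider finitely many events of
probability at most $p$, each determined by some members of a family of
independent random variables. If each event shares variables with at most
$d$ events, itself included, and $epd\le1$, then with positive
probability none of them occurs.

\medskip\noindent
{\bf Sperner's theorem} \cite{as}. An antichain of subsets of $\Delta$
has at most $B_n=\binom n{\lfloor n/2\rfloor}$ members.

\section{Optimal spanning by decomposable submodels}
\label{sec:main}

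We first relate $u(\cC)$ to the number of steps and bound it from below.
We then construct families which attain the bound for $\cC=X_k$.

\subsection{Lower bounds}

Write $h=\sum_{a\subseteq\Delta}h_a$ for the orthogonal decomposition of
a function of the cells into interaction terms. Fix $h$ with
$h_\emptyset=0$ and $h_C\ne0$ for all $C\in\cC$, and let
$r=p^{(0)}(1+\varepsilon h)$. By the error of a distribution $p$ we mean
the Euclidean norm of $\log p-\log p_\cC$.

\begin{proposition}
\label{prop:steps}
Let $\cD_1,\dots,\cD_t$ be decomposable submodels of $\cC$, and start
from $p^{(0)}$. If they span $\cC$, then the $t$ steps (\ref{eq:step})
give error $O(\varepsilon^2)$ as $\varepsilon\to0$. If they do not, then
any scalings along them give error at least $c\varepsilon$ for
$0<\varepsilon<\varepsilon_0$. Here $c,\varepsilon_0>0$ depend only on
$\cC$ and $h$.
\end{proposition}

\begin{proof}
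Let $\Pi$ be the projection which keeps the terms indexed by subsets of
members of $\cC$. The likelihood equation for $f=\log(p_\cC/p^{(0)})$ is
$\Pi e^f=1+\varepsilon\Pi h$ with $f=\Pi f$. By the inverse function
theorem, $f=\varepsilon\Pi h+O(\varepsilon^2)$.

If $q=p^{(0)}(1+\varepsilon g+O(\varepsilon^2))$ with $g_\emptyset=0$,
the factor in (\ref{eq:step}) is
\[
1+\varepsilon\sum_a\bigl(\#\{j:a\subseteq D_j\}-\#\{j:a\subseteq S_j\}\bigr)
(h_a-g_a)+O(\varepsilon^2).
\]
A subset $a$ of $D_j$ lies in $S_j$ exactly when it lies in an earlier
generator. So the coefficient is $1$ if $a$ lies in a member of $\cD$,
and $0$ otherwise. The step therefore replaces $g_a$ by $h_a$ in the
first case and keeps $g_a$ in the second. After a spanning family we have
$g=\Pi h$.

If $C\in\cC$ belongs to no $\cD_j$, then it is contained in no generator
of any $\cD_j$. Hence $(\log p)_C=0$ after any scalings, whereas
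$(\log p_\cC)_C=\varepsilon h_C+O(\varepsilon^2)$.
\end{proof}

In this regime conventional IPS needs $|\cC|$ steps, and the best
procedure based on decomposable submodels needs exactly $u(\cC)$. The
next lemma is the counting bound behind Wang's conjecture, written for
generators of arbitrary sizes.

\begin{lemma}
\label{lem:count}
$u(\cC)\ge\sum_{C\in\cC}1/(n-|C|+1)$.
\end{lemma}

\begin{proof}
Let $\cD$ be decomposable and $C\in\cD$. In a perfect sequence starting
with $C$, every later generator brings a new variable, because $\cD$ is
an antichain. Hence $|\cD|\le n-|C|+1$. Thus the members of one submodel
contribute at most $1$ to the sum.
\end{proof}

\subsection{Two constructions}

For the rest of this section let $2\le k<n$ and put
\[
l=n-k,\qquad m=\binom nk,\qquad N=\left\lceil\frac m{l+1}\right\rceil .
\]
We use two kinds of decomposable classes.

A {\em cone} with kernel $W\in X_{k-2}$ is a class $\{W\cup E:E\in F\}$,
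where $F$ is the edge set of a forest on $\Delta\setminus W$. To obtain a
perfect sequence, order the edges so that each has at most one endpoint
on earlier edges.

A {\em star} with center $R$ is an antichain $\{R,C_1,\dots,C_t\}$ in
which the sets $C_j\setminus R$ are pairwise disjoint. The displayed
order is perfect, with separators $C_j\cap R$.

\begin{theorem}
\label{thm:main}
Suppose that one of the following holds:
\[
{\rm (i)}\ \ n\ge3k^3,\qquad
{\rm (ii)}\ \ l\ge2\cdot10^6\log n,\qquad
{\rm (iii)}\ \ n\ge8(l+1)^3 .
\]
Then $X_k$ can be partitioned into $N$ decomposable classes, and
$u(X_k)=N$. In particular this holds for all $2\le k<n$ if $n\ge10^{26}$.
\end{theorem}

Lemma \ref{lem:count} gives $u(X_k)\ge N$. The last assertion follows
from (ii) and (iii), because $8(2\cdot10^6\log n+1)^3\le n$ for
$n\ge10^{26}$. It remains to construct the partitions. We use cones in
cases (i) and (ii), and stars with $|C_j\setminus R|=1$ in case (iii).
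An empty separator can occur only for a cone with $k=2$. For the purpose
of spanning it is avoided by extending the forest to a tree.

\subsection{A random walk on the generators}

Let $\varphi(x)=x(1-x)$. For $\cF\subseteq X_k$ and $|W|\le k$, let
$\theta(W)$ be the proportion of members of $\cF$ among the $k$-sets
containing $W$. Put
\[
\mu=\theta(\emptyset)=\frac{|\cF|}m,\qquad
\cE(\cF)=\avg_{S\in X_{k-1}}\varphi(\theta(S)).
\]
Consider the walk on $X_k$ which deletes a uniformly chosen element and
then adds a uniformly chosen one of the $l+1$ absent elements. Let $P$ be
its transition matrix, which is symmetric. Two $k$-sets are
{\em adjacent} if they share $k-1$ elements, and $\Lip(g)$ is the maximum
of $|g(C)-g(C')|$ over adjacent pairs. Finally let
\[
\gamma=\frac n{k(l+1)},\qquad\text{so that}\quad
\max\Bigl(\frac1k,\frac1{l+1}\Bigr)\le\gamma\le1 .
\]
The first part of the following lemma is a standard path coupling
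estimate in the sense of Bubley and Dyer \cite{bd}.

\begin{lemma}
\label{lem:walk}
For every $g:X_k\to\mathbb R$ we have $\Lip(Pg)\le(1-\gamma)\Lip(g)$.
If $\avg g=0$, then for every $\cF\subseteq X_k$
\begin{equation}
\label{eq:dual}
|\avg(g1_\cF)|\le\cE(\cF)\sum_{t\ge0}\Lip(P^tg).
\end{equation}
In particular
\begin{equation}
\label{eq:gap}
\cE(\cF)\ge\gamma\,\varphi(\mu).
\end{equation}
\end{lemma}

\begin{proof}
Couple the steps from $S+x$ and $S+y$ as follows. With probability $1/k$
delete $x$ and $y$ respectively, and add the same element. Otherwise
delete the same element of $S$, and then add $y$ and $x$ respectively
with probability $1/(l+1)$, and the same element in the remaining cases.
The results are adjacent with probability
$(1-\frac1k)(1-\frac1{l+1})=1-\gamma$, and are equal otherwise. This
proves the first claim, and shows that $P^tg\to0$ if $\avg g=0$.

Let $C$ be uniform on $X_k$ and let $C'$ be the next state. Given the
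intermediate $(k-1)$-set, $C$ and $C'$ are independent uniform supersets
of it. So the pair is exchangeable, and
$\Pr(C\in\cF,\,C'\notin\cF)=\cE(\cF)$. For any $f$,
\begin{align*}
\avg\bigl((f-Pf)1_\cF\bigr)&=E\bigl[(f(C)-f(C'))1_{\{C\in\cF\}}\bigr]\\
&=E\bigl[(f(C)-f(C'))1_{\{C\in\cF,\,C'\notin\cF\}}\bigr],
\end{align*}
which is at most $\cE(\cF)\Lip(f)$ in absolute value. Summing over
$f=P^tg$ gives (\ref{eq:dual}). The choice $g=1_\cF-\mu$ gives
(\ref{eq:gap}).
\end{proof}

\subsection{Partitions into cones}

The following lemma reduces the problem to the choice of kernels. It
treats the cones with a given kernel as forests are treated in
Nash-Williams' theorem on the arboricity of graphs \cite{nw}.

\begin{lemma}
\label{lem:cones}
Let $W_1,\dots,W_N\in X_{k-2}$, repetitions being allowed. Suppose that
for every $\cF\subseteq X_k$
\begin{equation}
\label{eq:criterion}
\frac1N\sum_{i=1}^N\bigl(\theta(W_i)-\mu\bigr)
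+\frac1{3N}\sum_{i=1}^N\varphi(\theta(W_i))\ge0 .
\end{equation}
Then $X_k$ can be partitioned into cones with kernels $W_1,\dots,W_N$.
\end{lemma}

\begin{proof}
The cones with kernel $W$ are the independent sets of a graphic matroid
on $X_k$, in which the sets not containing $W$ are loops. The rank $\rho$
of $\cF$ is the size of a spanning forest of the graph
\[
\cF_W=\{C\setminus W:\ W\subset C\in\cF\}
\]
on the $l+2$ vertices of $\Delta\setminus W$. This graph has
$\theta\binom{l+2}2$ edges, where $\theta=\theta(W)$. A graph of rank
$\rho$ has at most $\binom{\rho+1}2$ edges. With $t=\rho/(l+1)$ this gives
\[
t-\theta\ \ge\ t-t\,\frac{\rho+1}{l+2}
\ =\ \frac{l+1}{l+2}\,\varphi(t)\ \ge\ \frac12\varphi(t).
\]
Hence $\varphi(\theta)\le\varphi(t)+(t-\theta)\le3(t-\theta)$, that is,
$\rho\ge(l+1)(\theta+\varphi(\theta)/3)$. By (\ref{eq:criterion}) the $N$
ranks add up to at least $N(l+1)\mu\ge|\cF|$, and the matroid partition
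theorem applies.
\end{proof}

The first term of (\ref{eq:criterion}) measures the irregularity of the
kernels, and the second is the surplus available to compensate for it.
To compare the surplus with $\cE(\cF)$, put
$\sigma(W)=\avg_{x\notin W}\varphi(\theta(W+x))$ for $W\in X_{k-2}$.
Since $\theta(W)=\avg_{x\notin W}\theta(W+x)$ and $\varphi$ is concave,
\begin{equation}
\label{eq:sigma}
\varphi(\theta(W))\ge\sigma(W),\qquad
\avg_{W\in X_{k-2}}\sigma(W)=\cE(\cF).
\end{equation}
The mean multiplicity $\kappa=N/|X_{k-2}|$ of a kernel satisfies
\begin{equation}
\label{eq:kappa}
\frac{l+2}{k(k-1)}\le\kappa\le\frac{l+2}{k(k-1)}+1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main} in case {\rm (i)}]
Here $\kappa\ge3k$. Choose $N$ kernels so that every $W\in X_{k-2}$ is
used $\lfloor\kappa\rfloor$ or $\lfloor\kappa\rfloor+1$ times. The
numbers $\theta(W)-\mu$ sum to zero, and their mean absolute value is at
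most $\avg|1_\cF-\mu|=2\varphi(\mu)$. Therefore
\[
\sum_i\bigl(\theta(W_i)-\mu\bigr)\ge-\frac12\sum_W|\theta(W)-\mu|
\ge-|X_{k-2}|\,\varphi(\mu).
\]
By (\ref{eq:sigma}), (\ref{eq:gap}) and $\gamma\ge1/k$,
\[
\sum_i\varphi(\theta(W_i))\ge3k\,|X_{k-2}|\,\cE(\cF)
\ge3\,|X_{k-2}|\,\varphi(\mu).
\]
Thus (\ref{eq:criterion}) holds.
\end{proof}

When $k$ is much larger than $\sqrt n$ we have $\kappa\ll1$, so that most
$(k-2)$-sets cannot be used at all. We then choose the kernels at random.
Although (\ref{eq:criterion}) concerns all families $\cF$, we shall derive
it from local conditions.

Given $W_1,\dots,W_N$, define the load of $C\in X_k$ by
\[
\lambda(C)=\beta\,\#\{i:W_i\subset C\},\qquad
\beta=\frac m{N\binom{l+2}2}\le\frac2l .
\]
Then $\avg(\lambda1_\cF)=\frac1N\sum_i\theta(W_i)$, and in particular
$\avg\lambda=1$. For $A\subseteq U\in X_{k+1}$, say that $W\in X_{k-2}$
{\em crosses} $(U,A)$ if $W\subset U$ and the triple $U\setminus W$ meets
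both $A$ and $U\setminus A$. Let $c(U,A)$ be the number of such sets $W$,
and let $Y(U,A)$ be the number of indices $i$ for which $W_i$ crosses
$(U,A)$.

\begin{lemma}
\label{lem:local}
If $l\ge2\cdot10^6\log n$, there are $W_1,\dots,W_N$ such that
\begin{align}
&|\lambda(C)-1|\le\frac1{36},\quad |(P^2\lambda)(C)-1|\le\frac\gamma{36}
&&\text{for all } C\in X_k, \label{eq:load}\\
&Y(U,A)\ge\frac\kappa2\,c(U,A)
&&\text{for all } A\subseteq U\in X_{k+1}. \label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
Divide $[0,1)$ into equal intervals labelled by the members of $X_{k-2}$.
Independently for each $i$, let $W_i$ be the label of a uniform point of
$[(i-1)/N,i/N)$. Then $\sum_i\Pr(W_i=W)=\kappa$ for every $W$. Hence
$\lambda(C)$ and $(P^2\lambda)(C)$ have mean $1$, and $Y(U,A)$ has mean
$\kappa\,c(U,A)$.

We first consider (\ref{eq:load}). Fix $W\in X_{k-2}$. From a set
containing $W$, one step of the walk leads to a set containing $W$ with
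probability at most $2/k+1/(l+1)\le3\gamma$. From a set not containing
$W$ this probability is at most $3/(k(l+1))\le3\gamma^2$. Indeed, exactly
one element of $W$ must be missing, it must be added, and one of the
three elements outside $W$ must be deleted. So from any initial state,
the state after two steps contains $W$ with probability at most
$9\gamma^2+3\gamma^2+3\gamma^2=15\gamma^2$.

It follows that $(P^2\lambda)(C)$ is a sum of independent terms in
$[0,30\gamma^2/l]$, one for each $i$. Similarly $\lambda(C)$ is a sum of
independent terms in $[0,2/l]$. By the Chernoff bound, (\ref{eq:load})
fails at a given $C$ with probability at most
\[
4\exp\Bigl(-\frac l{90\cdot36^2}\Bigr)\le4n^{-17}.
\]

Next consider (\ref{eq:cross}). It is unchanged on replacing $A$ by
$U\setminus A$ and is trivial for $A=\emptyset$. So let $a=|A|$ satisfy
$1\le a\le(k+1)/2$. A triple meeting both $A$ and $U\setminus A$ contains
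exactly two pairs which do so. Therefore $c(U,A)=a(k+1-a)(k-1)/2$, and
$\kappa\,c(U,A)\ge al/4$ by (\ref{eq:kappa}). For a given $U$, the
probability that (\ref{eq:cross}) fails for some $A$ is thus at most
\[
\sum_{a\ge1}2n^ae^{-al/48}\le4n^{-17}.
\]

We now have one bad event for each set $T\in X_k\cup X_{k+1}$. It depends
only on those $W_i$ which have a possible value $W$ with
$|W\mathbin{\triangle}T|\le6$. At most $n^6$ sets lie within this
distance of a given set. By (\ref{eq:kappa}), each $W$ is a possible
value of at most $\kappa+2\le n$ of the variables $W_i$, and each $W_i$
has at most $1/\kappa+2\le n^2$ possible values. So each event involves
at most $n^7$ variables, and each variable is involved in at most $n^8$
events. Since $e\cdot4n^{-17}\cdot n^{15}\le1$, the local lemma completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} in case {\rm (ii)}]
Take the kernels of Lemma \ref{lem:local} and let $\cF\subseteq X_k$. Put
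$g=\lambda-1$. By (\ref{eq:load}) and Lemma \ref{lem:walk},
\[
\sum_{t\ge0}\Lip(P^tg)\le2\Lip(g)+\frac{\Lip(P^2g)}\gamma
\le\frac4{36}+\frac2{36}=\frac16 .
\]
Hence (\ref{eq:dual}) gives
\begin{equation}
\label{eq:error}
\frac1N\sum_i\bigl(\theta(W_i)-\mu\bigr)=\avg(g1_\cF)\ge-\frac16\cE(\cF).
\end{equation}

Let $b(W)$ be the number of vertex triples which contain exactly one or
two edges of the graph $\cF_W$. Following Goodman \cite{good}, count the
pairs formed by an edge and a non-edge with a common vertex. The vertex
$x$ has degree $(l+1)\theta(W+x)$, so we obtain
\begin{equation}
\label{eq:goodman}
2b(W)=(l+2)(l+1)^2\sigma(W).
\end{equation}
For $U\in X_{k+1}$ put $A_U=\{x\in U:U-x\in\cF\}$. Then $b(W)$ is the
number of $U$ such that $W$ crosses $(U,A_U)$. By (\ref{eq:cross}),
\[
\sum_ib(W_i)=\sum_UY(U,A_U)\ge\frac\kappa2\sum_Uc(U,A_U)
=\frac N2\avg_{W}b(W).
\]
Together with (\ref{eq:goodman}) and (\ref{eq:sigma}) this yields
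\[
\frac1{3N}\sum_i\varphi(\theta(W_i))\ge\frac1{3N}\sum_i\sigma(W_i)
\ge\frac16\cE(\cF).
\]
Adding (\ref{eq:error}) we obtain (\ref{eq:criterion}).
\end{proof}

\subsection{Partitions into stars}

For small $l$ a generator contains too few kernels for the last argument,
and we use stars instead. The constructions of \cite{bccz,cjlt} rest on
Steiner systems. Here the centers need only form an approximate design,
which is supplied by the rounding argument of Beck and Fiala \cite{bf}.
We repeat that argument, because the number of centers must be exact.

\begin{lemma}
\label{lem:centers}
There is $\cR\subseteq X_k$ with $|\cR|=N$ such that the numbers
$s(U)=\#\{R\in\cR:R\subset U\}$, $U\in X_{k+1}$, all differ by at most
$l+1$ from their average $\bar s=(k+1)N/m$.
\end{lemma}

\begin{proof}
Give each $k$-set the weight $N/m$. We change the weights within $[0,1]$,
keeping their total $N$. Call a $k$-set floating if its weight is not an
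integer, and call $U\in X_{k+1}$ active if it contains at least $l+2$
floating sets.

Suppose that there are $f>0$ floating sets. Then $f\ge2$, as the total is
an integer. If there is an active set, then $f\ge l+2$, and the number of
active sets is at most $fl/(l+2)\le f-2$. In either case some nonzero
change of the floating weights preserves the total and the sum inside
each active set. Move in this direction until another weight becomes $0$
or $1$, and repeat.

At the end let $\cR$ consist of the sets of weight $1$. The sum inside
$U$ equals $\bar s$ as long as $U$ is active, and afterwards changes by
at most $l+1$. The average of $s$ is $Nl/|X_{k+1}|=\bar s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} in case {\rm (iii)}]
If $l=1$, split the $n$ generators into $\lceil n/2\rceil$ classes of
size at most two. Let $l\ge2$ and take $\cR$ from Lemma
\ref{lem:centers}. We have $(k+1)/(l+1)\le\bar s\le(k+1)/3+1$. Condition
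(iii) implies $k+2\ge24(l+2)$, and so
\begin{equation}
\label{eq:smax}
s(U)\le\frac{k+1}3+l+2\le\frac38(k+2).
\end{equation}

Join $C\in X_k\setminus\cR$ to the pair $(R,x)$, where $R\in\cR$ and
$x\notin R$, if $C\subset R+x$. In that case $C\setminus R=\{x\}$. A
matching which covers $X_k\setminus\cR$ therefore partitions $X_k$ into
$N$ stars. We verify Hall's condition.

Let $\cF\subseteq X_k\setminus\cR$, and let $\cU$ be the family of
$(k+1)$-sets containing a member of $\cF$. Then $\cF$ has
$s(\cU)=\sum_{U\in\cU}s(U)$ neighbors. In the rest of this proof
$\theta$ and $\mu$ refer to $\cU\subseteq X_{k+1}$. Thus $l\theta(C)$ is
the number of members of $\cU$ containing $C\in X_k$. Put
$Q=\sum_{C\in X_k\setminus\cR}\varphi(\theta(C))$. Since $\theta=1$ on
$\cF$,
\[
|\cF|\le\sum_{C\in X_k\setminus\cR}\theta(C)^2
=\frac{(k+1)|\cU|-s(\cU)}l-Q .
\]
Lemma \ref{lem:centers}, applied to the smaller of $\cU$ and its
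complement, gives
$\bigl|s(\cU)-\bar s|\cU|\bigr|\le2(l+1)\varphi(\mu)|X_{k+1}|$. Using
$k+1\le(l+1)\bar s$ we get
\begin{equation}
\label{eq:hall}
s(\cU)-|\cF|\ \ge\ Q+\frac{l+1}l\bigl(s(\cU)-\bar s|\cU|\bigr)
\ \ge\ Q-\frac{2(l+1)^2}l\,\varphi(\mu)|X_{k+1}| .
\end{equation}

It remains to bound $Q$. There are $l^2m\,\cE(\cU)$ adjacent pairs
$(U,U')$ with $U\in\cU$ and $U'\notin\cU$. Exactly $l^2Q$ of them satisfy
$U\cap U'\notin\cR$. Group the pairs by $T=U\cup U'\in X_{k+2}$. The
family $\cU$ splits the $k+2$ subsets of $T$ of size $k+1$ into two
parts. If the smaller part has $a$ members, the group has at least
$a(k+2)/2$ pairs. By (\ref{eq:smax}), at most $3a(k+2)/8$ of them have
$U\cap U'\in\cR$. So at least a quarter of each group is counted by
$l^2Q$. Applying (\ref{eq:gap}) to $X_{k+1}$, we obtain
\[
Q\ge\frac m4\,\cE(\cU)\ge\frac m4\cdot\frac n{(k+1)l}\,\varphi(\mu)
=\frac n{4l^2}\,\varphi(\mu)|X_{k+1}| .
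\]
Since $n\ge8l(l+1)^2$, the right-hand side of (\ref{eq:hall}) is
nonnegative.
\end{proof}

\section{General hierarchical models}
\label{sec:general}

We now drop the symmetry of the generating class. If there are enough
generators, stars chosen greedily attain the bound of Lemma
\ref{lem:count} asymptotically, however the generators are arranged.

\begin{lemma}
\label{lem:star}
Let $\cA$ be a nonempty antichain whose members have size at most $n-L$.
\begin{itemize}
\item[\rm (a)] $\cA$ contains a star with at least $L-B_n/|\cA|$ members.
\item[\rm (b)] If $L\ge9n/20+1$ and $|\cA|\ge32B_n/n^2$, then $\cA$
contains a star with at least $n/10$ members.
\end{itemize}
In both stars each member has at most two variables outside the center.
\end{lemma}

\begin{proof}
Call $U\subseteq\Delta$ a $d$-private set of $R$ if $R$ is the only
member of $\cA$ contained in $U$, and $|U\setminus R|=d$. Two nested
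$d$-private sets belong to the same $R$, so they have the same size and
coincide. By Sperner's theorem, for each $d$ some $R\in\cA$ has at most
$B_n/|\cA|$ sets which are $d$-private.

For (a), take such an $R$ with $d=1$. For each $x\notin R$ such that
$R+x$ is not private, there is $C_x\in\cA$ with $C_x\setminus R=\{x\}$.
These sets form the required star with $R$.

For (b), take such an $R$ with $d=2$. Choose a star in $\cA$ with center
$R$ which is maximal subject to $|C\setminus R|\le2$ for all its members
$C$. If it has fewer than $n/10$ members, it misses at least
$L-n/5\ge n/4+1$ variables. By maximality, $R+x+y$ is $2$-private for any
two of them. This gives $B_n/|\cA|>n^2/32$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:general}
As $n\to\infty$, uniformly over generating classes $\cC$ on $n$
variables and with $m=|\cC|$,
\[
u(\cC)=\frac{2m}n\left(1+O\Bigl(\sqrt{\frac{\log n}n}\Bigr)\right)
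+O\Bigl(\frac{B_n\log n}{n^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $w=3\sqrt{n\log n}$ and $L=n/2-w$. By the Chernoff bound, at most
$2^{n+1}n^{-6}=O(B_n/n^2)$ subsets of $\Delta$ have size outside
$[n/2-w,n/2+w]$. Each of the other generators contributes at least
$1/(n/2+w+1)$ in Lemma \ref{lem:count}. This proves the lower bound.

For the upper bound, give each exceptional generator a submodel of its
own. Let $\cA$ be the family of generators not yet used, so that
$|\cA|\le m\le B_n$. As long as $|\cA|\ge2B_n/L$, remove from $\cA$ a
star given by Lemma \ref{lem:star}(a). If a round reduces $|\cA|$ from
$a$ to $a'$, then
\[
\sum_{j=a'+1}^a\Bigl(\frac1L+\frac{2B_n}{L^2j}\Bigr)
\ge\Bigl(L-\frac{B_n}a\Bigr)\Bigl(\frac1L+\frac{2B_n}{L^2a}\Bigr)\ge1,
\]
because $(1-x)(1+2x)\ge1$ for $0\le x\le1/2$. We have $a'\ge2B_n/L$ in
all rounds but the last. So the number of rounds is at most
\[
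1+\frac mL+\frac{2B_n}{L^2}\sum_{2B_n/L<j\le B_n}\frac1j
=\frac mL+O\Bigl(\frac{B_n\log n}{n^2}\Bigr).
\]
Next remove stars given by Lemma \ref{lem:star}(b) until
$|\cA|<32B_n/n^2$. This takes at most $20B_n/(Ln)$ rounds. Finally give
each remaining generator a submodel of its own. All members of the stars
have at least three variables for large $n$, so no separator is empty.
\end{proof}

By Sperner's theorem and Stirling's formula
$B_n\sim2^n\sqrt{2/(\pi n)}$, we obtain the following.

\begin{corollary}
\label{cor:worst}
For any sequence of models with $mn/B_n\to\infty$, the ratio of the
shortest possible cycle to the cycle of conventional IPS is
$u(\cC)/m=(2+o(1))/n$. The maximum of $u(\cC)$ over all hierarchical
models on $n$ variables is
\[
(2+o(1))\frac{B_n}n=(1+o(1))\sqrt{\frac8\pi}\,\frac{2^n}{n^{3/2}} .
\]
\end{corollary}

The order $2^nn^{-3/2}$ also occurs in the related problem of antichain
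codes, solved by Gunby, He, Narayanan and Spiro \cite{ghns}. A code shows
that the hypothesis $mn/B_n\to\infty$ cannot be replaced by $mn/B_n\ge1$.

\begin{ex}
Following Graham and Sloane \cite{gs}, identify $\Delta$ with the
integers modulo $n$ and let $\cC$ consist of the
$\lfloor n/2\rfloor$-sets with a given sum. For some value of the sum we
have $m\ge B_n/n$. Distinct $C,C'\in\cC$ satisfy $|C\setminus C'|\ge2$.
Take a perfect sequence of a submodel which starts with a member of
$\cC$. If $C\in\cC$ occurs later, its separator lies in an earlier
generator, and hence in some $C'\in\cC$ other than $C$. So $C$ brings at
least two new variables. Each submodel thus contains at most
$1+\lceil n/2\rceil/2$ members of $\cC$, and $u(\cC)/m\ge(4-o(1))/n$.
\end{ex}

\section{Some discussions}
\label{sec:discussions}

Our results count steps. They do not measure CPU time, and Proposition
\ref{prop:steps} says nothing about tables far from the uniform one. The
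spanning families themselves do not depend on the data, and can be used
in any of Algorithms 1--3 of \cite{et}.

Theorem \ref{thm:main} leaves finitely many cases of Wang's conjecture
open. We have not optimized the constant $10^{26}$, but removing it
altogether seems to require another idea. For the low-order models which
are common in statistics the relevant case is (i). There the construction
is simple: use all kernels as evenly as possible and run a matroid
partition algorithm.

We do not know whether Corollary \ref{cor:worst} has an exact form,
namely whether every model on $n$ variables satisfies
\[
u(\cC)\le\max_k\left\lceil\frac1{n-k+1}\binom nk\right\rceil .
\]
For even $n$ the right-hand side is a Catalan number. If empty separators
are allowed, the fractional version of this inequality is true. Order the
variables at random, and take the generators which consist of an initial
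segment and one further variable. They form a star centered at a largest
one, and a generator of size $k$ is taken with probability
$k/\binom n{k-1}=(n-k+1)/\binom nk$. The open problem is to round this
fractional solution without loss, as Theorem \ref{thm:main} does for
$X_k$ when $n$ is large.

\end{document}
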